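# The Optimal Penalty for Random Link Failures in Diffusion Adaptation: A Hierarchy of Exponents from 2 to 3/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhao and Sayed showed that asynchronous events raise the steady-state mean-square deviation (MSD) of a diffusion network by an amount of the order of the step-size $\mu$. We determine how far the part caused by link failures can be reduced by the choice of combination weights. The network is fixed, and its link states are i.i.d. in time but arbitrarily correlated in space. The costs are strongly convex with a common minimizer, and the stochastic gradients are mean-square Lipschitz with nondegenerate noise. The weights are convex and may depend on $\mu$, but not on the data.

We measure the penalty by the steady-state mean-square distance to the centralized iterate. Over all memoryless weight policies, the smallest penalty has exact order $\mu^{\alpha_d}$, where $\alpha_d=1+2^{d-1}/(2^d-1)$ and $d$ is a combinatorial depth of the failure patterns. The exponents $2,\,5/3,\,11/7,\,23/15,\dots$ all occur. So does their limit $3/2$, which applies to independent, locally observed failures. Memory collapses this hierarchy: for every $d\ge2$, one counter per link attains $\mu^{5/3}$, and no causal policy does better. For LMS networks with a common regression covariance and $d\ge 2$, the same orders hold for the MSD degradation relative to the optimally weighted centralized solution.

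**Index Terms.** Diffusion adaptation, link failures, combination policies, centralized solutions, lower bounds, products of random stochastic matrices.

## I. Introduction

In a three-part work [1]–[3], Zhao and Sayed analyzed diffusion networks with random step-sizes and random combination matrices. Lemma 8 of Part III [3] compares such a network with its synchronous counterpart. In their notation, and after regrouping terms, the leading part of the MSD difference is

$$
\frac14\sum_{k=1}^N\Big[(p_{k,k}-\bar p_k^2)(\bar\mu_k^2+c_{\mu,k,k})+\bar p_k^2\,c_{\mu,k,k}\Big]\,\mathrm{Tr}(H^{-1}R_k). \tag{1}
$$

The second term in the brackets comes from the step-size variance $c_{\mu,k,k}$. A fusion center with the same random step-sizes pays it too. The first term comes from the links. The factor $p_{k,k}-\bar p_k^2$ is the variance of the weight that the network eventually gives to a gradient of agent $k$. When this variance is nonzero, its contribution is of first order in the step-size, like the MSD itself.

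Expression (1) treats the distribution of the combination matrices as fixed. The environment, however, only decides which links work. The weights on the working links can be designed. This raises two questions:

1. How small can the link penalty be when the combination matrices are i.i.d., as in [1]–[3]?
2. How much more can be gained when the agents remember past failures?

We answer both questions up to constant factors. The answers, listed in Table I, depend on a single parameter of the link model, which we call its depth.

**Table I. Exact order of the smallest penalty as $\mu\to0$, under Assumptions 1 and 2**

| Depth | Example | Memoryless policies | All causal policies |
|---|---|---|---|
| $1$ | both directions of a link fail together | $\mu^2$ | $\mu^2$ |
| $2$ | relay network, 3 agents | $\mu^{5/3}$ | $\mu^{5/3}$ |
| $3$ | relay network, 4 agents | $\mu^{11/7}$ | $\mu^{5/3}$ |
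| $d\ge2$ | relay network, $d+1$ agents | $\mu^{1+2^{d-1}/(2^d-1)}$ | $\mu^{5/3}$ |
| $\infty$ | independent, locally observed failures; broadcast gossip | $\mu^{3/2}$ | $\mu^{5/3}$ |

Several earlier works are close to ours. Without failures, suitable weights match the optimal centralized MSD to first order on any connected topology [4]. For decaying step-sizes, Morral, Bianchi, and Fort [5] showed that doubly stochastic random matrices preserve the centralized asymptotic covariance, and they quantified the loss for other matrices. A related loss for Push-Pull with prescribed periodic matrices appears in [6]. For pure averaging, the error caused by packet drops is studied in [7], and weights for correlated random topologies are optimized in [8]. Frasca and Hendrickx [9] bound the variance of the consensus value and point out that smaller weights trade speed for accuracy. Our $\mu^{3/2}$ upper bound is an application of that idea. To our knowledge, the lower bounds over all policies, the depth, and the intermediate exponents are new.

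Making up for lost packets at the next successful reception is the principle behind running-sum methods [10], [11]. Those methods store and exchange additional vectors, so they lie outside the diffusion recursion and our lower bounds do not apply to them. Our counter policy borrows the principle but changes only the scalar weights. The use of one time scale for each level of a nested partition is classical for Markov chains [12]. The repeated square roots in our lower bound resemble those in Sturm's error bounds for linear matrix inequalities [13].

*Notation.* The Euclidean and Frobenius norms are written $\|\cdot\|$. The vector 1-norm and its induced matrix norm are written $\|\cdot\|_1$, so a left-stochastic matrix has $\|A\|_1=1$. The indicator vector of a set $B$ is $\mathbf 1_B$, and $e_k$ is the $k$-th basis vector. Positive constants $c,C$ may change from line to line. They, and the constants implied by $\asymp$, depend on the network and data models and on the fusion vector $p$, but not on $\mu$ or the policy. All statements concern sufficiently small $\mu$. The longer proofs are in the appendices.

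## II. Network Model and Combination Policies

### A. Distributed and Centralized Recursions

There are $N\ge2$ agents with iterates in $\mathbb R^M$. Complex data can be handled by stacking real and imaginary parts. From deterministic initial values, the agents run

$$
\psi_{k,i}=w_{k,i-1}-\mu\, g_{k,i}(w_{k,i-1}),\qquad w_{k,i}=\sum_{\ell=1}^N a_{\ell k}(i)\,\psi_{\ell,i}, \tag{2}
$$

where $g_{k,i}$ is a stochastic gradient and $A_i=[a_{\ell k}(i)]$ is nonnegative with unit column sums. Fix a probability vector $p$ with smallest entry $p_{\min}>0$. The centralized solution uses the same data:

$$
w_{c,i}=w_{c,i-1}-\mu\sum_{k=1}^N p_k\, g_{k,i}(w_{c,i-1}). \tag{3}
$$

We define the *penalty* by

$$
\Delta\triangleq\limsup_{i\to\infty}\frac1N\sum_{k=1}^N\mathbb E\|w_{k,i}-w_{c,i}\|^2. \tag{4}
$$

**Assumption 1 (Gradient model).**

1. The collections $\{g_{k,i}(\cdot)\}_{k=1}^N$ are i.i.d. over $i$, and $\mathbb E\,g_{k,i}(w)=\nabla J_k(w)$.
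2. The costs $J_k$ are $\lambda$-strongly convex and have the same minimizer $w^o$.
3. $\mathbb E\|g_{k,i}(w)-g_{k,i}(w')\|^2\le\Lambda^2\|w-w'\|^2$ for all $w,w'$.
4. The vectors $v_{k,i}\triangleq g_{k,i}(w^o)$ are uncorrelated across agents, and $0<\mathbb E\|v_{k,i}\|^2<\infty$.

Condition 3 strengthens the noise condition of [1] so that two trajectories driven by the same data can be compared. The model covers random step-sizes $\mu\theta_k(i)$ whose factors are bounded, i.i.d. in time, independent of everything else, and of positive mean. It suffices to absorb $\theta_k(i)$ into $g_{k,i}$.

### B. Link Model and Policies

At time $i$ the network is in a state $\omega_i$ from a finite set $\Omega$. In state $\omega$, the set of working directed links is $\mathcal E(\omega)$. The link $(\ell,k)$, with $\ell\neq k$, carries $\psi_{\ell,i}$ to agent $k$. Agent $k$ observes $o_k(\omega_i)$, which reveals at least which of its incoming links work. It may reveal more, up to the whole state.

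**Assumption 2 (Link model).** The states $\omega_i$ are i.i.d. and independent of the gradients, and each state has positive probability. The graph $\mathcal E=\bigcup_\omega\mathcal E(\omega)$ is strongly connected. At least one $\mathcal E(\omega)$ is not the complete graph.

The last condition excludes only the case in which $A_i=p\mathbf 1^{\mathsf T}$ is always available.

A *plan* is an array $f_{\ell k}(\omega)\ge0$, $\ell\ne k$, that vanishes when $(\ell,k)\notin\mathcal E(\omega)$ and depends on $\omega$ only through $o_k(\omega)$. A plan *uses* a link if it is positive on that link in some state. Let $L[f]$ be the matrix with off-diagonal entries $f_{\ell k}/p_k$ and zero column sums.

A *causal policy* chooses a plan $f_i$ from $\omega_1,\dots,\omega_{i-1}$ and from auxiliary randomness that is independent of the states and gradients. It then sets

$$
A_i=I+L[f_i(\omega_i)], \tag{5}
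$$

which must be nonnegative. The policy is *memoryless* if the plans $f_i$ are i.i.d. and independent of the states. Policies may depend on $\mu$. Our lower bounds thus allow shared randomness and, in the causal case, knowledge of all past states. Our constructions need neither.

### C. The Depth of a Link Model

Regard a plan as a flow along the links. Its net flow out of a set $B$ of agents is

$$
\mathbf 1_B^{\mathsf T}L[f]\,p=\sum_{\ell\in B,\;k\notin B}(f_{\ell k}-f_{k\ell}). \tag{6}
$$

Given a partition $\mathcal P$ of the agents, call $f$ *$\mathcal P$-balanced* if (6) is zero for every block $B\in\mathcal P$ in every state.

Let $\mathcal P_0$ be the partition into singletons. Obtain $\mathcal P_{r+1}$ from $\mathcal P_r$ by merging all blocks that are joined by links used by $\mathcal P_r$-balanced plans. The *depth* $d$ is the first $r$ for which $\mathcal P_r$ has one block. If the merging stops earlier, then $d=\infty$.

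The depth depends neither on $p$ nor on the state probabilities. When all agents observe the whole state, each round has a simple description: contract the current blocks, and merge those that lie on a directed cycle of a single pattern $\mathcal E(\omega)$.

**Lemma 1 (Examples).**

1. If every working link has a working reverse link, then $d=1$.
2. If every $\mathcal E(\omega)$ is acyclic, as in broadcast or one-way gossip, then $d=\infty$.
3. If the directed links work independently with probabilities in $(0,1)$, and agents observe only their incoming links, then $d=\infty$.
4. Every depth $1,\dots,N-1$ occurs with $N$ agents.

*Proof.* In case 1, the indicator of the working links is $\mathcal P_0$-balanced and uses all of $\mathcal E$. In case 2, no nonzero plan is $\mathcal P_0$-balanced, since its support would contain a cycle in some state.

In case 3, the net flow out of $\{\ell\}$ is the sum of the independent variables $f_{\ell k}$, $k\ne\ell$, and $-\sum_m f_{m\ell}$. If the sum vanishes identically, each term is constant. Since $f_{\ell k}=0$ when its link fails, we get $f=0$.

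For case 4, consider the *relay network* on agents $1,\dots,d+1$, with states $j=1,\dots,d$ and

$$
\mathcal E(j)=\{(j,j+1),\,(j+1,1)\}.
$$

Each link works in exactly one state, so its receiver can identify that state. Suppose $\mathcal P_{r-1}$ consists of $\{1,\dots,r\}$ and singletons. Equal flows on the two links of state $r$ are balanced. In a state $j>r$, balance at $\{j\}$ and then at $\{j+1\}$ forces both flows to vanish. Hence round $r$ adds exactly agent $r+1$, and the depth is $d$. Attaching further agents to agent 1 by reliable two-way links does not change the depth. ∎

## III. Performance of an Arbitrary Policy

We first remove the costs from the problem. The matrix

$$
D_{j,i}\triangleq A_jA_{j+1}\cdots A_i-p\mathbf 1^{\mathsf T} \tag{7}
$$

measures how far the weights given at time $i$ to the gradients of time $j$ are from the centralized weights. For a window length $n$, let

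$$
S_i\triangleq\sum_{j=\max\{1,\,i-n+1\}}^{i}\mathbb E\|D_{j,i}\|_1^2,\qquad S\triangleq\limsup_{i\to\infty}S_i. \tag{8}
$$

**Theorem 1 (Reduction to matrix products).** Under Assumption 1, there is a constant $\kappa\in(0,1]$ such that, with $n=\lfloor\kappa/\mu\rfloor$, every sequence of left-stochastic matrices independent of the gradients satisfies

$$
\boxed{c\,\mu^2S\le\Delta\le C\,\mu^2S.} \tag{9}
$$

*Proof.* See Appendix A. ∎

The constants in (9) involve no spectral gap. This is what allows the policy to vary with $\mu$. Each policy that we construct satisfies a bound

$$
\mathbb E\|D_{j,i}\|_1^2\le C\big(e^{-c\gamma(i-j)}+\epsilon\big),\qquad 1\le j\le i, \tag{10}
$$

with a mixing rate $\gamma\le1$ and a weight error $\epsilon$. By (9),

$$
\Delta\le C\big(\mu^2/\gamma+\mu\epsilon\big). \tag{11}
$$

The design problem is to mix as fast as possible for a given weight error.

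## IV. Optimal Penalty I: Memoryless Policies

Define

$$
\alpha_d\triangleq1+\frac{2^{d-1}}{2^d-1},\qquad \alpha_\infty\triangleq\frac32. \tag{12}
$$

**Theorem 2 (Hierarchy of exponents).** Under Assumptions 1 and 2, a link model of depth $d$ satisfies

$$
\boxed{\inf_{\text{memoryless policies}}\Delta\;\asymp\;\mu^{\alpha_d}.} \tag{13}
$$

*Proof.* See Appendix B for the lower bound and Appendix C for the upper bound. ∎

The lower bound holds for every data model that satisfies Assumption 1, not just for a worst case.

We now describe a policy that attains (13). A *circulation* is a nonnegative link weighting with equal inflow and outflow at every agent. It is a sum of flows around directed cycles, so each connected component of its support is strongly connected. Since $\mathcal E$ is strongly connected, it carries a circulation $\varphi$ that is positive on all links.

Let $\eta_e$ be the probability that link $e$ works. Any nonnegative weighting $x$ of $\mathcal E$ is the mean of an *elementary plan*, which equals $x_e/\eta_e$ when $e$ works and zero otherwise.

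**Lemma 2 (One plan per level).** If $d<\infty$, there are plans $f^1,\dots,f^d$ such that:

1. $f^r$ is $\mathcal P_{r-1}$-balanced;
2. the mean of $f^r$ is a circulation;
3. the links used by $f^r$ lie within blocks of $\mathcal P_r$ and make each block strongly connected.

*Proof.* By induction, each block of $\mathcal P_{r-1}$ is strongly connected by its internal links. Add finitely many $\mathcal P_{r-1}$-balanced plans to obtain one that uses every link used by any such plan. This includes all internal links, because their elementary plans are balanced. The connected components of the used links are therefore the blocks of $\mathcal P_r$.

The mean net flows out of the agents sum to zero over each block of $\mathcal P_{r-1}$. They can thus be cancelled by nonnegative flows along internal paths. Adding the elementary plan of these flows preserves property 1 and the set of used links, and gives property 2. Property 3 follows because the mean is now a circulation. ∎

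For $d<\infty$, choose a small constant $\gamma_*$ and set

$$
A_i=I+\sum_{r=1}^d\gamma_rL[f^r(\omega_i)],\qquad \gamma_r=\gamma_*\,\epsilon^{\,1-2^{1-r}},\qquad\epsilon=\mu^{\alpha_d-1}. \tag{14}
$$

For $d=\infty$, let $f^1$ be the elementary plan of $\varphi$ and set

$$
A_i=I+\sqrt\mu\,L[f^1(\omega_i)]. \tag{15}
$$

The scales in (14) have the following explanation. Level $r+1$ perturbs the weights by about $\gamma_{r+1}$ per step, but only within blocks of $\mathcal P_r$. Level $r$ removes such a perturbation in about $1/\gamma_r$ steps. The accumulated variance is about $\gamma_{r+1}^2/\gamma_r$, and (14) makes this quantity of order $\epsilon$ at every level. Appendix B shows that every memoryless policy obeys the same constraint.

## V. Optimal Penalty II: Policies with Memory

Let the receiver of each link $e=(\ell,k)$ keep a counter of consecutive failures, with $\tau_e(0)=0$. Put $\gamma=\mu^{1/3}$ and $\bar\tau=\lceil\gamma^{-1/2}\rceil$. The *counter policy* is

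$$
\begin{array}{lll}
e\text{ works:}& a_{\ell k}(i)=\gamma\,\dfrac{\varphi_e}{p_k}\,\big(1+\tau_e(i-1)\big),&\tau_e(i)=0,\\[2mm]
e\text{ fails:}& a_{\ell k}(i)=0,&\tau_e(i)=\min\{\tau_e(i-1)+1,\bar\tau\}.
\end{array} \tag{16}
$$

The remaining weight goes to $a_{kk}(i)$, which is positive because the other weights are $O(\sqrt\gamma)$. The rule needs no acknowledgments and no knowledge of the failure probabilities. If $\mathcal E$ contains the reverse of each of its links, one may take $\varphi_e=1$.

**Theorem 3 (Memory collapses the hierarchy).** Under Assumptions 1 and 2,

$$
\boxed{\inf_{\text{causal policies}}\Delta\;\asymp\;\begin{cases}\mu^2,&d=1,\\ \mu^{5/3},&2\le d\le\infty.\end{cases}} \tag{17}
$$

For $d\ge2$, the counter policy attains this order.

*Proof.* The lower bounds are in Appendix B. The upper bound for $d=1$ is part of Theorem 2, and the counter policy is analyzed in Appendix D. ∎

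Memory therefore improves the order exactly when $d\ge3$.

Policies (14)–(16) also follow the centralized solution during the transient. Suppose all iterates start from the same point, and let $\mu^\alpha$ be the order attained by the policy. Then the mean-square distance to $w_{c,i}$ is $O(\mu^{\alpha-1})$ uniformly in $i$, with a constant that depends on the initial error. This is shown at the end of Appendix A.

## VI. A Case Study: LMS Networks

### A. Degradation in MSD

Agent $k$ observes $y_k(i)=u_{k,i}w^o+\xi_k(i)$. The row regressors have finite fourth moments and a common covariance $R_u=\mathbb E\,u_{k,i}^{\mathsf T}u_{k,i}>0$. The noise has mean zero and variance $\sigma_k^2>0$. A sample arrives with probability $q_k>0$. We set $\theta_k(i)=1/q_k$ if it arrives and $\theta_k(i)=0$ otherwise. All these variables are mutually independent and identically distributed over time. The stochastic gradient

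$$
g_{k,i}(w)=\theta_k(i)\,u_{k,i}^{\mathsf T}\big(u_{k,i}w-y_k(i)\big) \tag{18}
$$

satisfies Assumption 1. The leading term of the centralized MSD is $\frac{\mu M}{2}\sum_kp_k^2\sigma_k^2/q_k$, which is minimized by

$$
p_k=\bar\sigma^2q_k/\sigma_k^2,\qquad \bar\sigma^{-2}\triangleq\sum_kq_k/\sigma_k^2. \tag{19}
$$

Let $\mathrm{MSD}^{\rm dist}=\limsup_i\frac1N\sum_k\mathbb E\|w_{k,i}-w^o\|^2$ and $\mathrm{MSD}^{\rm cent}=\lim_i\mathbb E\|w_{c,i}-w^o\|^2$.

**Theorem 4 (Penalty and MSD).** For the model (18)–(19), uniformly over all sequences of left-stochastic matrices independent of the data,

$$
\mathrm{MSD}^{\rm dist}-\mathrm{MSD}^{\rm cent}=\Delta+O(\mu^2). \tag{20}
$$

Consequently, under Assumption 2 with $d\ge2$, the smallest MSD degradation has exact order $\mu^{\alpha_d}$ over memoryless policies and $\mu^{5/3}$ over causal policies.

*Proof.* See Appendix E. ∎

A synchronous network with a fixed primitive matrix and Perron vector $p$ has $S=O(1)$. By (9) and (20), its MSD is within $O(\mu^2)$ of $\mathrm{MSD}^{\rm cent}$. The same orders therefore describe the loss relative to that network. In particular, for independent, locally observed failures in this model, the first-order link term of (1) can be reduced to order $\mu^{3/2}$ with i.i.d. weights and to order $\mu^{5/3}$ with memory. Neither order can be improved.

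### B. A Two-Agent Example

Take $N=2$, $M=1$, $u_{k,i}=\pm1$, $q_k=1$, and $\sigma_k^2=\sigma^2$. Each link works independently with probability $\eta\in(0,1)$ and then receives weight $a$. In this case

$$
\Delta=\frac{\mu^2\sigma^2}{2}\sum_{s\ge1}(1-\mu)^{2(s-1)}\,\mathbb E\|D_{1,s}\|^2.
$$

Multiplying $(\frac12+x,\frac12-x)^{\mathsf T}$ by $A_i$ changes $x$ to $(1-a_{12}-a_{21})x+\frac12(a_{12}-a_{21})$. Summing the resulting geometric series gives

$$
\Delta=\frac{2\mu^2\sigma^2}{1-(1-\mu)^2\rho}\left[\frac\rho4+\frac{a^2\eta(1-\eta)}{2\mu(2-\mu)}\right],\qquad \rho=(1-2a\eta)^2+2a^2\eta(1-\eta).
$$

For fixed $a$, this is of order $\mu$, as (1) predicts. For $a=t\sqrt\mu$, it is asymptotic to $\frac{\sigma^2}{8}\big[\frac1{t\eta}+t(1-\eta)\big]\mu^{3/2}$, in agreement with Theorem 2.

## VII. Conclusion

For a fixed network with i.i.d. link states, the first-order penalty of link failures can be removed by adapting the weights to the step-size. The order of what remains is determined by the depth of the failure patterns and by whether the weights have memory. These limits concern recursion (2) with data-independent convex weights and with step-sizes that are independent of the links. We have not determined the sharp constants or their dependence on the network size.

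## Appendix A: Proof of Theorem 1

Form the $M\times N$ matrices $Z_i,G_i,V_i,F_i$ whose $k$-th columns are, respectively,

$$
w_{k,i}-w_{c,i},\qquad g_{k,i}(w_{c,i-1}),\qquad v_{k,i},\qquad g_{k,i}(w_{k,i-1})-g_{k,i}(w_{c,i-1}).
$$

Since $\mathbf 1^{\mathsf T}A_i=\mathbf 1^{\mathsf T}$, equations (2), (3), and (7) give

$$
Z_i=(Z_{i-1}-\mu F_i)A_i-\mu G_iD_{i,i},\qquad D_{j,i}A_{i+1}=D_{j,i+1}. \tag{21}
$$

Let $\tilde w_{c,i}=w_{c,i}-w^o$. Assumption 1 gives $\mathbb E\|F_i\|^2\le\Lambda^2\mathbb E\|Z_{i-1}\|^2$ and

$$
\mathbb E\|\tilde w_{c,i}\|^2\le(1-2\lambda\mu+2\Lambda^2\mu^2)\,\mathbb E\|\tilde w_{c,i-1}\|^2+C\mu^2.
$$

Hence $\mathbb E\|\tilde w_{c,i}\|^2\le C\mu$ and $\mathbb E\|G_i-V_i\|^2\le C\mu$ for all large $i$.

The matrices $G_j,V_j$ are independent of the combination matrices. The vectors $v_{k,j}$ have mean zero and are uncorrelated over $k$ and $j$. For deterministic $t_j\ge0$, orthogonality and the Cauchy–Schwarz inequality therefore give, respectively,

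$$
\mathbb E\Big\|\sum_jt_jV_jD_{j,i}\Big\|^2\asymp\sum_jt_j^2\,\mathbb E\|D_{j,i}\|_1^2, \tag{22}
$$

$$
\mathbb E\Big\|\sum_jt_j(G_j-V_j)D_{j,i}\Big\|^2\le C\Big(\sum_jt_j\Big)\sum_jt_j\,\mathbb E\|G_j-V_j\|^2\;\mathbb E\|D_{j,i}\|_1^2. \tag{23}
$$

*Lower bound.* Iterating (21) over $j=i-n+1,\dots,i$ yields

$$
\mu\sum_jG_jD_{j,i}=Z_{i-n}A_{i-n+1}\cdots A_i-Z_i-\mu\sum_jF_jA_j\cdots A_i.
$$

Products of left-stochastic matrices are uniformly bounded, and $\mu n\le1$. The mean square of the right side thus has limit superior at most $C\Delta$. By (22), (23), and $\|a+b\|^2\ge\frac12\|a\|^2-\|b\|^2$, the mean square of the left side is at least $\mu^2(c-Cn\mu)S_i$ for large $i$. Choosing $\kappa$ small proves the lower bound.

*Upper bound.* Define $Y_0=0$ and

$$
Y_i=(1-\mu)Y_{i-1}A_i-\mu G_iD_{i,i}=-\mu\sum_{j\le i}(1-\mu)^{i-j}G_jD_{j,i}.
$$

Apply (22) and (23) with $t_j=(1-\mu)^{i-j}$. Any fixed number of initial terms vanishes as $i\to\infty$, so

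$$
\limsup_i\mathbb E\|Y_i\|^2\le C\mu^2\limsup_i\sum_{j\le i}(1-\mu)^{i-j}\,\mathbb E\|D_{j,i}\|_1^2. \tag{24}
$$

The terms with $j>i-n$ sum to at most $S_i$. By (21), $\|D_{j,t}\|_1$ is nonincreasing in $t$. For $j\le i-n$, it follows that

$$
(1-\mu)^{i-j}\|D_{j,i}\|_1^2\le\frac1n\sum_{t=j}^{j+n-1}(1-\mu)^{i-t}\|D_{j,t}\|_1^2.
$$

These terms contribute at most $\frac1n\sum_{t\le i}(1-\mu)^{i-t}S_t$, whose limit superior is at most $S/(n\mu)\le2S/\kappa$. Thus (24) is at most $C\mu^2S$.

The difference $X_i=Z_i-Y_i$ satisfies

$$
X_i=(X_{i-1}+\mu Y_{i-1}-\mu F_i)A_i.
$$

Let $\mathcal A$ be the $\sigma$-field generated by all combination matrices, and condition on $\mathcal A$ and the gradients before time $i$. Let $x,y,F$ be the $k$-th columns of $X_{i-1},Y_{i-1},F_i$, and put $z=x+y$. The conditional mean $\bar F$ satisfies $z^{\mathsf T}\bar F\ge\lambda\|z\|^2$. The conditional second moment of $F$ is at most $\Lambda^2\|z\|^2$. Therefore

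$$
x^{\mathsf T}\bar F\ge\lambda\|z\|^2-\Lambda\|y\|\|z\|\ge\lambda\|x\|^2-C\|x\|\|y\|-C\|y\|^2.
$$

Expanding the square and applying Young's inequality shows that the conditional mean of $\|x+\mu y-\mu F\|^2$ is at most $(1-\lambda\mu)\|x\|^2+C\mu\|y\|^2$.

The columns of $X_i$ are $\mathcal A$-measurable convex combinations of these vectors. Hence $m_i\triangleq\max_k\mathbb E[\|X_ie_k\|^2\mid\mathcal A]$ obeys

$$
m_i\le(1-\lambda\mu)m_{i-1}+C\mu\,\mathbb E[\|Y_{i-1}\|^2\mid\mathcal A]. \tag{25}
$$

Taking expectations gives $\limsup_i\mathbb E\|X_i\|^2\le C\mu^2S$, which proves (9). ∎

For the transient claim in Section V, use $\sup_j\mathbb E\|G_j-V_j\|^2=O(1)$ in (23). Under (10), this gives $\sup_i\mathbb E\|Y_i\|^2=O(\mu/\gamma+\epsilon)$. Since $X_0=0$, inequality (25) gives the same bound for $Z_i$. For each of our policies, $\mu/\gamma\asymp\epsilon=\mu^{\alpha-1}$.

## Appendix B: Proof of the Lower Bounds in Theorems 2 and 3

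Some link $(\ell,k)$ is absent with positive probability, and then $\|D_{i,i}\|_1\ge p_\ell$. Thus $S\ge c$ and $\Delta\ge c\mu^2$ for every policy. This settles $d=1$. Assume from now on that $d\ge2$.

### A. Two Inequalities for Causal Policies

Let $\chi_r(i)\le N$ be the sum of the weights $a_{\ell k}(i)$ over pairs in different blocks of $\mathcal P_r$. For $B\in\mathcal P_r$ and any vector $x$,

$$
|\mathbf 1_B^{\mathsf T}(A_i-I)x|\le\chi_r(i)\,\|x\|_1. \tag{26}
$$

The first inequality says that weight between blocks of $\mathcal P_{r+1}$ forces imbalance between blocks of $\mathcal P_r$:

$$
\mathbb E\,\chi_{r+1}(i)\le C\sum_{B\in\mathcal P_r}\mathbb E\,\big|\mathbf 1_B^{\mathsf T}(A_i-I)p\big|. \tag{27}
$$

We use Hoffman's theorem [14]: for a fixed feasible finite system of linear equations and inequalities, the distance from any point to the solution set is at most a constant times the norm of its constraint violation.

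Apply the theorem to the system that defines the $\mathcal P_r$-balanced plans. An arbitrary plan can violate only the balance equations. Every solution vanishes on links between blocks of $\mathcal P_{r+1}$. The total flow of a plan on those links is therefore at most a constant times its total absolute imbalance, both summed over states. Since every state has positive probability, these sums may be replaced by expectations. Conditioning on $f_i$, which is independent of $\omega_i$, proves (27).

The second inequality says that weight must cross between blocks regularly. Let $r<d$, and choose $B\in\mathcal P_r$ and $k\notin B$. Telescoping (26) gives $\mathbf 1_B^{\mathsf T}A_j\cdots A_ie_k\le\sum_{t=j}^i\chi_r(t)$. Hence

$$
\mathbb E\|D_{j,i}\|_1\ge p_{\min}-\sum_{t=j}^i\mathbb E\,\chi_r(t).
$$

Put $m=\lceil4(S+1)/p_{\min}^2\rceil$. If $m>n$, then $S\ge cn$ and $\Delta\ge c\mu$, which is stronger than what we need. We may thus assume $m\le n$. For all large $i$,

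$$
\sum_{t=i-m+1}^i\mathbb E\,\chi_r(t)\ge\frac{p_{\min}}2,\qquad r<d. \tag{28}
$$

Indeed, if (28) fails at time $i$, then $S_i\ge mp_{\min}^2/4\ge S+1$. This is impossible for large $i$.

### B. Causal Policies

With the convention $D_{i+1,i}p=0$, we have

$$
(A_j-I)p=D_{j,i}p-A_jD_{j+1,i}p.
$$

Apply (27) with $r=0$, sum over a window of length $n$, and use the Cauchy–Schwarz inequality:

$$
\sum_{j=i-n+1}^i\mathbb E\,\chi_1(j)\le C\sum_{j=i-n+1}^i\mathbb E\|D_{j,i}\|_1\le C\sqrt{nS_i}.
$$

By (28) with $r=1$, the left side is at least $\lfloor n/m\rfloor p_{\min}/2\ge cn/(S+1)$ for large $i$. Thus $(S+1)^3\ge cn$, and Theorem 1 gives $\Delta\ge c\mu^{5/3}$.

### C. Memoryless Policies

The matrices are now i.i.d. Define

$$
\epsilon=\frac{S+1}{n},\qquad\bar\chi_r=\mathbb E\,\chi_r(i),\qquad\Gamma_r=\bar\chi_r+\frac1n.
$$

We will prove

$$
\Gamma_{r+1}\le C\sqrt{\epsilon\,\Gamma_r}. \tag{29}
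$$

Let $y_0=0$, $y_s=A_s\cdots A_1p-p$, and $\varepsilon_s=\mathbb E\|y_s\|_1^2$. Since $y_s$ has the law of $D_{1,s}p$, we have $\sum_{s\le n}\varepsilon_s\le S$. Choose an integer $t\in[n/2,n]$ with $\varepsilon_t\le2\epsilon$.

Fix $B\in\mathcal P_r$ and put $u_s=\mathbf 1_B^{\mathsf T}y_s$. Then

$$
u_s=u_{s-1}+b_s+\zeta_s,\qquad b_s=\mathbf 1_B^{\mathsf T}(A_s-I)p,\qquad\zeta_s=\mathbf 1_B^{\mathsf T}(A_s-I)y_{s-1}. \tag{30}
$$

The matrix $A_s$ is independent of $y_{s-1}$. Writing $\bar\zeta_s=\mathbb E[\zeta_s\mid y_{s-1}]$, we obtain from (26)

$$
|\bar\zeta_s|\le\bar\chi_r\|y_{s-1}\|_1,\qquad\mathbb E[\zeta_s^2\mid y_{s-1}]\le N\bar\chi_r\|y_{s-1}\|_1^2.
$$

The law of total variance now gives

$$
\begin{aligned}
\mathrm{Var}(u_s)&=\mathrm{Var}(u_{s-1}+\bar\zeta_s)+\mathbb E\,\mathrm{Var}(b_s+\zeta_s\mid y_{s-1})\\
&\ge\mathrm{Var}(u_{s-1})-2\bar\chi_r\varepsilon_{s-1}+\tfrac12\mathrm{Var}(b_1)-N\bar\chi_r\varepsilon_{s-1}.
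\end{aligned}
$$

Summing over $s\le t$ yields $\frac t2\mathrm{Var}(b_1)\le2\epsilon+(N+2)\bar\chi_rS$. Therefore $\mathrm{Var}(b_1)\le C\epsilon\Gamma_r$.

Summing the means in (30) yields

$$
t\,|\mathbb E\,b_1|\le\sqrt{\varepsilon_t}+\bar\chi_r\sum_{s<t}\sqrt{\varepsilon_s}\le\sqrt{2\epsilon}+n\bar\chi_r\sqrt\epsilon,
$$

so $|\mathbb E\,b_1|\le C\sqrt\epsilon\,\Gamma_r$. Since $\Gamma_r\le N+1$, we conclude that $\mathbb E\,b_1^2\le C\epsilon\Gamma_r$. By (27), $\bar\chi_{r+1}\le C\sqrt{\epsilon\Gamma_r}$. Also $1/n\le\sqrt{\epsilon\Gamma_r}$, because both factors are at least $1/n$. This proves (29).

Inequality (28) gives

$$
n\,\epsilon\,\Gamma_r\ge c,\qquad r<d. \tag{31}
$$

If $d<\infty$, iterate (29) from $\Gamma_0\le N+1$ to get $\Gamma_{d-1}\le C\epsilon^{1-2^{1-d}}$. Then (31) gives $n\epsilon^{2-2^{1-d}}\ge c$.

If $d=\infty$, there is an $r\le N$ with $\mathcal P_{r+1}=\mathcal P_r$, and hence $\Gamma_{r+1}=\Gamma_r$. Then (29) gives $\Gamma_r\le C\epsilon$, and (31) gives $n\epsilon^2\ge c$.

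In both cases $S+1=n\epsilon\ge c\,n^{2-\alpha_d}$. The right side tends to infinity as $\mu\to0$, so Theorem 1 gives $\Delta\ge c\mu^{\alpha_d}$. ∎

## Appendix C: Proof of the Upper Bound in Theorem 2

We treat both policies together. For (14), let $h=d$. For (15), let $h=1$ and $\gamma_1=\sqrt\mu$, and replace $\mathcal P_1$ in this appendix by the partition with one block. In both cases, properties 2 and 3 of Lemma 2 hold, and a generic combination matrix is

$$
A=I+\sum_{r=1}^h\gamma_rL_r,\qquad L_r=L[f^r(\omega)],\qquad\gamma_*\ge\gamma_1\ge\dots\ge\gamma_h.
$$

It is left-stochastic when $\gamma_*$ is small. Write $\bar L_r=\mathbb EL_r$.

### A. A Lyapunov Function

Use the inner product $\langle x,y\rangle_p=\sum_kx_ky_k/p_k$. Define nested orthogonal projections by

$$
(Q_ry)_k=p_k\,\frac{\mathbf 1_B^{\mathsf T}y}{\mathbf 1_B^{\mathsf T}p},\qquad k\in B\in\mathcal P_r.
$$

Property 3 implies $Q_tL_r=0$ for $t\ge r$. The mean $\bar f^r$ is a circulation that connects each block of $\mathcal P_r$, so

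$$
\langle x,\bar L_rx\rangle_p=-\frac12\sum_{\ell\neq k}\bar f^r_{\ell k}\Big(\frac{x_\ell}{p_\ell}-\frac{x_k}{p_k}\Big)^2\le-c\,\|x-Q_rx\|_p^2. \tag{32}
$$

Fix $y$ with $\mathbf 1^{\mathsf T}y=0$. Put $y_t=Q_ty$ and $\delta_t=\|y_{t-1}-y_t\|_p$. Then $y_0=y$, $y_h=0$, and $\|y\|_p^2=\sum_{t=1}^h\delta_t^2$. For $r>t$, inequality (32) and Young's inequality give

$$
\begin{aligned}
\langle y_t,\bar L_ry\rangle_p&=\langle y_t,\bar L_ry_t\rangle_p+\langle y_t-y_r,\bar L_r(y-y_t)\rangle_p\\
&\le-c\|y_t-y_r\|_p^2+C\|y-y_t\|_p^2\\
&\le-c\,\delta_{t+1}^2+C\sum_{s\le t}\delta_s^2.
\end{aligned}
$$

Since $Q_tAy=y_t+\sum_{r>t}\gamma_rQ_tL_ry$, there are constants $c_1,C_1$, independent of the $\gamma_r$, such that

$$
\frac{\mathbb E\|Q_tAy\|_p^2-\|Q_ty\|_p^2}{\gamma_{t+1}}\le-c_1\delta_{t+1}^2+C_1\sum_{s\le t}\delta_s^2+C_1\gamma_*\|y\|_p^2. \tag{33}
$$

Let $\vartheta=\min\{1/2,\,c_1/(4C_1)\}$ and define

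$$
U(y)\triangleq\sum_{t=0}^{h-1}\frac{\vartheta^t}{\gamma_{t+1}}\|Q_ty\|_p^2.
$$

Multiply (33) by $\vartheta^t$ and sum over $t$. The coefficient of $\delta_s^2$ is at most

$$
-c_1\vartheta^{s-1}+2C_1\vartheta^s+2C_1\gamma_*\le-\tfrac12c_1\vartheta^{h-1}+2C_1\gamma_*.
$$

For a sufficiently small constant $\gamma_*$, we obtain $\mathbb E\,U(Ay)\le U(y)-c\|y\|_p^2$. Iterating this inequality, and noting that reversing an i.i.d. product preserves its law, gives

$$
\sum_{s\ge0}\mathbb E\|A_1\cdots A_sy\|_p^2\le C\,U(y),\qquad\mathbf 1^{\mathsf T}y=0. \tag{34}
$$

### B. Mixing Rate and Weight Error

The sequence $\mathbb E\|A_s\cdots A_1y\|_1^2$ is nonincreasing. By (34), its sum is at most $C\|y\|_1^2/\gamma_h$. It therefore falls to half its initial value within $C/\gamma_h$ steps, uniformly over zero-sum $y$. Applying this to independent blocks of time gives

$$
\mathbb E\|A_1\cdots A_sy\|_1^2\le2e^{-c\gamma_hs}\|y\|_1^2. \tag{35}
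$$

Let $\beta_t=(A_t-I)p$. Its entries sum to zero, it has mean zero by property 2, and it is independent of $A_1,\dots,A_{t-1}$. The terms in

$$
A_1\cdots A_sp-p=\sum_{t=1}^sA_1\cdots A_{t-1}\beta_t
$$

are thus orthogonal in mean square. By (34),

$$
\mathbb E\|A_1\cdots A_sp-p\|_p^2\le C\,\mathbb E\,U(\beta_1). \tag{36}
$$

For policy (14), property 1 gives $Q_tL_rp=0$ whenever $r\le t+1$. Hence

$$
U(\beta_1)\le C\sum_{t=0}^{d-2}\frac{\gamma_{t+2}^2}{\gamma_{t+1}}\le C\epsilon.
$$

For policy (15), $U(\beta_1)\le C\gamma_1$, and we set $\epsilon=\sqrt\mu$.

Each column of $D_{1,s}$ equals $A_1\cdots A_s(e_k-p)+(A_1\cdots A_sp-p)$. Thus (35) and (36) establish (10) with $\gamma=\gamma_h$. In both cases $\mu/\gamma_h\asymp\epsilon=\mu^{\alpha_d-1}$, and (11) gives $\Delta\le C\mu^{\alpha_d}$. ∎

## Appendix D: Proof of the Upper Bound in Theorem 3

Let $\rho_e(i)$ be the indicator that link $e$ fails at time $i$ while $\tau_e(i-1)=\bar\tau$. In every case of (16),

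$$
p_k\,a_{\ell k}(i)=\gamma\varphi_e\big[1+\tau_e(i-1)-\tau_e(i)-\rho_e(i)\big].
$$

With products taken linkwise, set $\bar L=L[\varphi]$, $T_i=L[\varphi\,\tau(i)]$, and $W_i=L[\varphi\,\rho(i)]$. Then

$$
A_i=I+\gamma(\bar L+T_{i-1}-T_i-W_i).
$$

We have $\Pr\{\tau_e(i)\ge s\}\le(1-\eta_e)^s$. Hence $\mathbb E\|T_i\|_1^4\le C$, and the choice of $\bar\tau$ gives $\mathbb E\|W_i\|_1^2\le C\gamma^2$.

The telescoping term can be removed by a change of variables of the kind used in averaging theory. Put $\hat A=I+\gamma\bar L$. Direct multiplication shows that

$$
(I-\gamma T_{j-1})A_j=\hat A(I-\gamma T_j)+\Xi_j,\qquad\Xi_j=\gamma^2\bar LT_j-\gamma W_j-\gamma T_{j-1}(A_j-I).
$$

Here $\mathbf 1^{\mathsf T}\Xi_j=0$ and $\mathbb E\|\Xi_j\|_1^2\le C\gamma^4$. Iteration yields

$$
(I-\gamma T_{j-1})A_j\cdots A_i=\hat A^{\,i-j+1}(I-\gamma T_i)+\sum_{t=j}^i\hat A^{\,t-j}\,\Xi_t\,A_{t+1}\cdots A_i. \tag{37}
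$$

The matrix $\hat A$ is left-stochastic and fixes $p$. For zero-sum $y$, inequality (32) applied to $\varphi$ gives $\|\hat Ay\|_p^2\le(1-c\gamma+C\gamma^2)\|y\|_p^2$. Consequently $\|\hat A^sy\|_1\le Ce^{-c\gamma s}\|y\|_1$.

By Minkowski's inequality, the sum in (37) has root-mean-square norm at most $C\gamma^2\sum_{s\ge0}e^{-c\gamma s}\le C\gamma$. The terms containing $\gamma T_{j-1}$ and $\gamma T_i$ satisfy the same bound. Finally, $\hat A^s-p\mathbf 1^{\mathsf T}=\hat A^s(I-p\mathbf 1^{\mathsf T})$. Therefore

$$
\big(\mathbb E\|D_{j,i}\|_1^2\big)^{1/2}\le Ce^{-c\gamma(i-j)}+C\gamma.
$$

This is (10) with $\epsilon=\gamma^2$. Since $\gamma=\mu^{1/3}$, (11) gives $\Delta\le C\mu^{5/3}$. ∎

## Appendix E: Proof of Theorem 4

Write (18) as $g_{k,i}(w)=H_k(w-w^o)+v_k$, omitting the time index on the right. Let $H_c=\sum_kp_kH_k$ and $v_c=\sum_kp_kv_k$. Then $\mathbb EH_k=\mathbb EH_c=R_u$, and the noises have mean zero given all the $H_k$. By (19),

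$$
\mathbb E\,v_kv_c^{\mathsf T}=\mathbb E\,v_cv_c^{\mathsf T}=\bar\sigma^2R_u. \tag{38}
$$

With $z_{k,i}=w_{k,i}-w_{c,i}$, the recursions give

$$
\begin{aligned}
\psi_{k,i}-w_{c,i}&=(I-\mu H_k)z_{k,i-1}-\mu(H_k-H_c)\tilde w_{c,i-1}-\mu(v_k-v_c),\\
\tilde w_{c,i}&=(I-\mu H_c)\tilde w_{c,i-1}-\mu v_c.
\end{aligned}
$$

The matrix $\Sigma_i=\mathbb E\,\tilde w_{c,i}\tilde w_{c,i}^{\mathsf T}$ obeys a stable affine recursion and converges to a limit of size $O(\mu)$. Let $K_{k,i}=\mathbb E[z_{k,i}\tilde w_{c,i}^{\mathsf T}\mid\mathcal A]$. The noise terms cancel by (38), leaving

$$
\begin{aligned}
\mathbb E[(\psi_{k,i}-w_{c,i})\tilde w_{c,i}^{\mathsf T}\mid\mathcal A]={}&\mathbb E[(I-\mu H_k)K_{k,i-1}(I-\mu H_c)\mid\mathcal A]\\
&+\mu^2\,\mathbb E[(H_k-H_c)\Sigma_{i-1}H_c].
\end{aligned}
$$

Take $\lambda=\lambda_{\min}(R_u)$. The first term has norm at most $[(1-\lambda\mu)^2+C\mu^2]\,\|K_{k,i-1}\|$. Since the combination step is convex and $\mathcal A$-measurable,

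$$
\max_k\|K_{k,i}\|\le(1-\lambda\mu)\max_k\|K_{k,i-1}\|+C\mu^2\|\Sigma_{i-1}\|.
$$

Thus $\limsup_i\mathbb E\max_k\|K_{k,i}\|\le C\mu^2$. Equation (20) now follows from

$$
\mathbb E\|w_{k,i}-w^o\|^2=\mathrm{Tr}\,\Sigma_i+\mathbb E\|z_{k,i}\|^2+2\,\mathbb E\,\mathrm{Tr}\,K_{k,i}.
$$

For $d\ge2$, the exponents in Theorems 2 and 3 are smaller than 2, so the remainder in (20) is negligible. ∎
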